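# Stochastic Line-Search and Polyak Steps Maximize the Margin (if you limit how fast they grow)

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Armijo line-search and the stochastic Polyak step-size are designed for models that can fit their training data. We determine which classifier they select on the logistic loss with separable data. Without a cap on the step-size, single-example SGD converges in direction to the projection of a weighted data mean onto the cone of consistent classifiers. This limit can have zero margin and constant test error, and the training loss need not vanish. The picture changes if the step-size may grow by at most a factor $\tau$ per iteration, a heuristic used in practice. For every finite $\tau>1$, every batch size and every separable dataset, we prove that the loss converges linearly and that the direction converges to the maximum-margin separator at rate $O(\log T/T)$. This rate is tight, and compares with $O(1/\log T)$ for constant step-size SGD. We extend linear convergence to the late phase of training smooth homogeneous networks, where every limit direction is a KKT direction of the margin problem.

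## 1 Introduction

On separable data the logistic loss has no minimizer, so the optimizer decides which separator is returned. Gradient descent selects the maximum-margin separator (Soudry et al., 2018; Ji and Telgarsky, 2019; Wu et al., 2023). So does SGD with a small constant step-size (Nacson et al., 2019b), and an analogous statement holds for homogeneous networks (Lyu and Li, 2020). With constant steps the margin converges at the slow rate $1/\log T$. Dividing the step-size by the full training loss improves this to $1/T$ (Nacson et al., 2019a; Ji and Telgarsky, 2021), and momentum improves it further (Ji et al., 2021). These faster methods use the margins of all examples in every iteration.

The stochastic line-search (SLS; Vaswani et al., 2019) and the stochastic Polyak step-size (SPS; Loizou et al., 2021; see also Berrada et al., 2020) obtain large steps from one mini-batch. Separable logistic regression is a standard benchmark for both. Their guarantees concern the training loss, and to our knowledge their implicit bias has not been determined. Experiments with these rules usually limit the growth of the step-size between iterations (Vaswani et al., 2019; 2020; Loizou et al., 2021). We show that this implementation choice decides which classifier is learned.

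### 1.1 Background and contributions

**Step-sizes without a cap.** When all losses share a finite minimizer, SLS and SPS converge without a cap (Vaswani et al., 2020; Loizou et al., 2021). On separable data, sampling is known to change the bias of some other normalized methods. Baek et al. (2026) show this for per-sample Adam. Li et al. (2026) show it for normalized steepest descent with batch size one on a specific dataset.

*Contribution.* In Section 3 we identify the limit of single-example SLS and SPS on every separable dataset. We give a distribution with constant margin on which this limit has test error above $1/5$, however large the sample. We also show that only the full batch guarantees the maximum margin.

**Step-sizes with limited growth.** Vaswani and Babanezhad (2025) prove that the Armijo line-search speeds up logistic regression, and also analyse a stochastic variant. Kale et al. (2026) obtain fast decay of the loss with other large step-size rules. These results are about the loss. For the margin, Li et al. (2026) obtain polynomial rates with small batches by adding momentum or variance reduction to a normalized method with a prescribed schedule.

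*Contribution.* In Section 4.1 we prove that SGD with SLS or SPS and limited growth converges linearly and maximizes the margin. It needs no momentum, variance reduction, target accuracy or knowledge of the margin. We give dimension-free finite-time bounds and a tight almost sure rate of $O(\log T/T)$ for the direction. In its dependence on $T$, the margin is thus within a logarithm of full-batch normalized gradient descent.

**Homogeneous networks.** Lyu and Li (2020) prove that limit directions of full-batch gradient descent are KKT directions. Schechtman and Schreuder (2025) treat the late phase of constant step-size SGD.

*Contribution.* In Section 4.2 we prove the KKT property for SLS and SPS with limited growth, together with a linear rate for the loss.

## 2 Problem formulation

We are given $n$ examples $z_i\in\mathbb R^d$, each a feature vector multiplied by its $\pm1$ label, with $\|z_i\|\le1$. We assume that
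$$\gamma=\max_{\|w\|=1}\min_i\langle z_i,w\rangle>0,$$
and write $u$ for the maximizer. The margins are $m_i(w)=\langle z_i,w\rangle$, and $m_{\min}(w)$ is the smallest. With $\ell(m)=\log(1+e^{-m})$, let $f_B(w)$ be the average of $\ell(m_i(w))$ over a batch $B$, and let $f$ be the average over all examples.

Starting from $w_0=0$, SGD draws independent uniform subsets $B_k$ of size $b$ and sets
$$w_{k+1}=w_k-\eta_k\nabla f_{B_k}(w_k).$$
Given a cap $\bar\eta_k$, the step-size follows one of two rules.

**SPS**, with $c\ge1/2$:
$$\eta_k=\min\Big\{\bar\eta_k,\ \frac{f_{B_k}(w_k)}{c\|\nabla f_{B_k}(w_k)\|^2}\Big\}.$$

**SLS**, with $c\in[1/2,1)$: $\eta_k$ is the largest $\eta\in\{\bar\eta_k,\rho\bar\eta_k,\rho^2\bar\eta_k,\dots\}$ such that
$$f_{B_k}\big(w_k-\eta\nabla f_{B_k}(w_k)\big)\le f_{B_k}(w_k)-c\eta\|\nabla f_{B_k}(w_k)\|^2. \tag{1}$$
Here $\rho\in(0,1)$ is the backtracking factor. We write $\rho=1$ for the exact search, which takes the largest $\eta\le\bar\eta_k$ satisfying (1).

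The *uncapped* rules have $\bar\eta_k=\infty$, with the exact search for SLS. The *geometric cap* starts from any finite $\bar\eta_0\ge1$ and sets
$$\bar\eta_{k+1}=\tau\eta_k,\qquad 1<\tau<\infty.$$
The usual choice is $\tau=2^{b/n}$, which lets the step-size double once per epoch.

| Cap | Training loss | Limit direction |
|---|---|---|
| Bounded | $\Omega(1/T)$ (Appendix B) | $u$ for small constant steps, at rate $1/\log T$ (Nacson et al., 2019b) |
| Geometric | $e^{-\Theta(T)}$ | $u$, at rate $\log T/T$ (Theorem 4) |
| None, $b=1$ | Need not tend to zero | A projected mean (Theorem 1) |

*Table 1: The effect of the cap on separable logistic regression.*

## 3 Implicit bias without a cap

The proofs for this section are in Appendix C.

### 3.1 Single-example updates

Let $a=1/c$ for SPS. For SLS, let $a$ be the positive root of $1-e^{-a}=ca$. Define
$$\mu=\frac an\sum_{i=1}^n\frac{z_i}{\|z_i\|^2},\qquad \mathcal K=\{w:\langle z_i,w\rangle\ge0\text{ for all }i\},$$
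and let $v$ be the Euclidean projection of $\mu$ onto $\mathcal K$.

**Theorem 1 (Uncapped SLS and SPS).** *Let $b=1$. For either uncapped rule, $v\neq0$,*
$$\mathbb E\|w_T-Tv\|^2=O(T),\qquad\text{and}\qquad w_T/T\to v\quad\text{almost surely}.$$
*If $\mu\notin\mathcal K$, then almost surely:*

1. *$m_{\min}(w_T)/\|w_T\|\to0$;*
2. *$\liminf_T\frac1T\sum_{k<T}f(w_k)>0$;*
3. *infinitely many iterates misclassify a training example.*

The limit direction depends neither on the rule nor on $c$. An example with large margin $m$ has a gradient of order $e^{-m}$, and both rules respond with a step-size of order $e^m$. Easy examples therefore keep pushing the iterate along $\mu$, until a hard example reaches the decision boundary and resists.

The condition $\mu\notin\mathcal K$ is mild. It holds for three copies of a unit vector $z$ and one unit vector $z'$ with $\langle z,z'\rangle=-1/2$. The failure also affects generalization.

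**Corollary 1.** *For every $n$ there is a distribution on unit vectors in $\mathbb R^{2n+2}$, with margin at least $1/\sqrt{10}$, for which the following holds with probability $1-e^{-\Omega(n)}$ over $n$ samples. The classifier $v$ has test error greater than $1/5$, and the maximum-margin classifier $u$ has test error zero.*

### 3.2 Mini-batch updates

**Theorem 2.** *For either uncapped rule, the following hold.*

1. *If $n>(1+6/(ca))\,b$, there is a dataset of unit vectors in $\mathbb R^2$ with $\gamma=1/2$ on which, almost surely, infinitely many iterates misclassify a training example.*
2. *If $b<n$, there is a dataset in $\mathbb R^2$ on which $\liminf_T\big\|w_T/\|w_T\|-u\big\|>0$ almost surely.*
3. *If $b=n$, then $w_T/\|w_T\|\to u$ on every separable dataset.*

For SPS, the condition in the first part is $n>7b$.

## 4 Implicit bias with a geometric cap

### 4.1 Linear classifiers

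Let $\kappa=\min\{1/2,1/c\}$ for SPS and $\kappa=\rho(1-c)$ for SLS. For $\delta\in(0,1)$, define
$$N=\frac1{\log\tau}+\frac{2n}\kappa,\qquad W_T=\frac nb\log\frac{4T^2}\delta,\qquad \Lambda_T=\log(2ebT)+W_T\log\tau.$$
For $\tau=2^{b/n}$, we have $N=O(n/\kappa)$ and $\Lambda_T=O(\log(2bT/\delta))$. The proofs for this subsection are in Appendix D.

**Theorem 3 (Finite-time rates).** *Use SLS or SPS with a geometric cap and any batch size. With probability at least $1-\delta$, for all $T\ge\frac{4n}b\log\frac2\delta$,*
$$f(w_T)\le\exp\Big(-\frac{\gamma^2T}{4N}+\frac{\Lambda_T}{\gamma^2}\Big),\qquad \Big\|\frac{w_T}{\|w_T\|}-u\Big\|\le\frac2\gamma\sqrt{\frac{N\Lambda_T}T}.$$

The cap carries information between batches. Whenever the example with the smallest margin is sampled, the step-size is held to the order of $e^{m_{\min}}$. This happens often enough that the step-size can exceed that level only by a polynomial factor in $T$. Examples with much larger margins then receive negligible weight, even though the method never computes $m_{\min}$.

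On a fixed dataset, the direction converges faster than the dimension-free bound suggests.

**Theorem 4 (Asymptotic rate).** *In the setting of Theorem 3, almost surely $\|w_T\|=\Theta(T)$, $f(w_T)=e^{-\Theta(T)}$, and*
$$\gamma-\frac{m_{\min}(w_T)}{\|w_T\|}\le\Big\|\frac{w_T}{\|w_T\|}-u\Big\|=O\Big(\frac{\log T}T\Big).$$
*There is an instance on which the distance between the directions is $\Omega(\log T/T)$.*

The constants depend on the data, but no general-position assumption is needed. On the distribution of Corollary 1, adding a geometric cap with any $\tau$ lowers the limiting test error from above $1/5$ to zero.

### 4.2 Homogeneous networks

Now let each $m_i:\mathbb R^d\to\mathbb R$ be positively homogeneous of degree $L\ge1$, with a locally Lipschitz gradient away from the origin. This includes deep linear networks and bias-free networks with squared ReLU activations. The normalized margin is $F(w)=m_{\min}(w)/\|w\|^L$.

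As in earlier work on such networks, we start after the data have been separated. Here we allow any $c>0$ for SPS and any $c\in(0,1)$ for SLS.

**Theorem 5 (Homogeneous networks).** *Use SLS or SPS with a geometric cap. For all $\gamma_0>0$ and $\delta\in(0,1)$ there is $R_*$ with the following property. Suppose that*
$$F(w_0)\ge\gamma_0,\qquad \|w_0\|^L\ge R_*,\qquad \bar\eta_0\ge\exp(-\|w_0\|^L).$$
*Then, with probability at least $1-\delta$, $F(w_k)$ stays at least $\gamma_0/2$ and converges, $f(w_T)=e^{-\Theta(T)}$, and every limit point of $w_k/\|w_k\|$ is a positive multiple of a KKT point of*
$$\min_w\tfrac12\|w\|^2\quad\text{subject to}\quad m_i(w)\ge1\text{ for all }i.$$

The proof is in Appendix E.

## 5 Discussion

On separable data, bounded step-sizes cannot give linear convergence, and uncapped stochastic step-sizes can lose the margin entirely. A geometric cap gives both linear convergence and the maximum margin, whatever its growth factor.

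Several cases remain open. We have not identified the uncapped limit for $1<b<n$. The global results assume $c\ge1/2$ and independent batches. Theorem 5 covers only the late phase of training and excludes non-smooth activations.

## References

- Amaldi, E. and Hauser, R. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 2005.
- Baek, B., Song, M., and Yun, C. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. *ICLR*, 2026.
- Berrada, L., Zisserman, A., and Kumar, M. P. Training neural networks for and by interpolation. *ICML*, 2020.
- Block, H. D. and Levin, S. A. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 1970.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.
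- Ji, Z. and Telgarsky, M. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.
- Ji, Z. and Telgarsky, M. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.
- Ji, Z., Srebro, N., and Telgarsky, M. Fast margin maximization via dual acceleration. *ICML*, 2021.
- Kale, S., Manupriya, P., Marion, P., Bach, F., and Raj, A. Exponential convergence of (stochastic) gradient descent for separable logistic regression. Preprint, 2026.
- Li, J., Tang, X., and Zou, D. The implicit bias of steepest descent with mini-batch stochastic gradient. Preprint, 2026.
- Loizou, N., Vaswani, S., Laradji, I., and Lacoste-Julien, S. Stochastic Polyak step-size for SGD: an adaptive learning rate for fast convergence. *AISTATS*, 2021.
- Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- Nacson, M. S., Lee, J. D., Gunasekar, S., Savarese, P., Srebro, N., and Soudry, D. Convergence of gradient descent on separable data. *AISTATS*, 2019a.
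- Nacson, M. S., Srebro, N., and Soudry, D. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019b.
- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Schechtman, S. and Schreuder, N. The late-stage training dynamics of (stochastic) subgradient descent on homogeneous neural networks. *COLT*, 2025.
- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- Vaswani, S. and Babanezhad, R. Armijo line-search can make (stochastic) gradient descent provably faster. *ICML*, 2025.
- Vaswani, S., Mishkin, A., Laradji, I., Schmidt, M., Gidel, G., and Lacoste-Julien, S. Painless stochastic gradient: interpolation, line-search, and convergence rates. *NeurIPS*, 2019.
- Vaswani, S., Laradji, I., Kunstner, F., Meng, S. Y., Schmidt, M., and Lacoste-Julien, S. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835, 2020.
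- Wu, J., Braverman, V., and Lee, J. D. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

---

# Supplementary material

## Organization of the appendix

| Appendix | Content | Results |
|---|---|---|
| A | Setup and notation | Lemma 1 |
| B | Guarantees on the step-sizes | Lemmas 2–4 |
| C | Proofs without a cap | Theorems 1–2, Corollary 1 |
| D | Proofs with a geometric cap | Proposition 1, Theorems 3–4 |
| E | Proof for homogeneous networks | Theorem 5 |

## A Setup and notation

Let $q(m)=-\ell'(m)=1/(1+e^m)$, $\psi=\ell/q$, and $m^-=\max\{-m,0\}$. The letter $C$ denotes positive constants that do not depend on the iteration and may change between occurrences.

**Lemma 1 (Logistic loss).**

(a) *$\psi$ is decreasing, and $1\le\psi\le1+\ell\le2+m^-$.*

(b) *$\ell(m)+m\,q(m)\le q(m)\,\big(1+\log(1/q(m))\big)$.*

(c) *$0\le\ell''\le q$, and $\log q$ is 1-Lipschitz.*

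*Proof.* We have $\ell=-\log(1-q)$, so $\psi=\sum_{j\ge0}q^j/(j+1)$. Also $-(1-q)\log(1-q)\le q$, which gives $\psi-\ell\le1$. The same inequality proves (b), because $\ell+mq=-(1-q)\log(1-q)-q\log q$. For (c), use $\ell''=q(1-q)$ and $(\log q)'=q-1$. ∎

Let $\bar q_k$ be the average of $q(m_i(w_k))$ over $B_k$. Define
$$s_{k,i}=\frac{\eta_k}b\,q(m_i(w_k))\,\mathbf 1\{i\in B_k\},\qquad s_k=\sum_is_{k,i}=\eta_k\bar q_k,\qquad S_T=\sum_{k<T}s_k.$$
For linear classifiers the update is $w_{k+1}=w_k+\sum_is_{k,i}z_i$. Write $w_k=\alpha_ku+p_k$ with $p_k\perp u$. Then
$$\alpha_{k+1}\ge\alpha_k+\gamma s_k,\qquad \gamma S_k\le\alpha_k\le\|w_k\|\le S_k. \tag{2}$$
By the standard duality for the hard-margin problem, $\gamma u$ is the minimum-norm point of the convex hull of the $z_i$. In particular it belongs to that hull, and so
$$\gamma\alpha_k-\|p_k\|\le m_{\min}(w_k)\le\gamma\alpha_k. \tag{3}$$

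## B Guarantees on the step-sizes

Part (a) below is the inequality through which Vaswani et al. (2020, Lemmas 1 and 2) analyse both rules together.

**Lemma 2 (SLS and SPS).** *For linear classifiers and any cap:*

(a) *$\eta_k\|\nabla f_{B_k}(w_k)\|^2\le f_{B_k}(w_k)/c$;*

(b) *either $\eta_k=\bar\eta_k$ or $s_k\ge\kappa$;*

(c) *if $m_{\min}(w_k)\ge0$, then $s_k\le4/\gamma^2$.*

*Proof.* Part (a) follows from the definition of SPS, or from (1) and $f_{B_k}\ge0$. This argument does not use linearity.

Let $g=-\nabla f_{B_k}(w_k)$, so that $\gamma\bar q_k\le\|g\|\le\bar q_k$. If all margins are non-negative, then $f_{B_k}(w_k)\le2\bar q_k$, and (a) gives (c).

For (b), an SPS step below the cap has $s_k=\bar q_kf_{B_k}(w_k)/(c\|g\|^2)\ge1/c$. For SLS, consider a trial step with $\eta\bar q_k\le1-c\le1/2$. It changes each margin by at most $1/2$. By Lemma 1(c), the Hessian along the step is at most $2\bar q_kI$. Hence
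$$f_{B_k}(w_k+\eta g)\le f_{B_k}(w_k)-\eta(1-\eta\bar q_k)\|g\|^2,$$
and (1) holds. An accepted step below the cap therefore has $s_k\ge\rho(1-c)$. ∎

**Bounded step-sizes.** Suppose $\eta_k\le\eta_{\max}$, and let $Q_k=q(m_{\min}(w_k))\le1$. Lemma 1(c) gives
$$1/Q_{k+1}\le e^{\eta_{\max}Q_k}/Q_k\le1/Q_k+e^{\eta_{\max}}-1.$$
Thus $f(w_T)\ge Q_T/n=\Omega(1/T)$, as stated in Table 1.

**Lemma 3 (Uncapped steps on one example).** *An uncapped step on an example $z$ with margin $m$ adds $\varphi(m)z/\|z\|^2$ to the iterate, where $\varphi$ depends only on the rule and on $c$. Moreover,*
$$a\le\varphi(m)\le a+C\ell(m),\qquad \varphi(m)\le4+2m^-,\qquad m^-\le C\varphi(m).$$

*Proof.* For SPS, $\varphi=\psi/c$. All claims follow from Lemma 1(a) and $\psi\ge\ell\ge m^-$.

For SLS, condition (1) for a margin increment $t>0$ reads
$$J(m,t):=\int_0^1\frac{q(m+xt)}{q(m)}\,dx\ge c.$$
The function $J(m,\cdot)$ decreases strictly from 1 to 0, so $\varphi(m)$ is the solution of $J(m,\varphi)=c$. Let $J_\infty(t)=(1-e^{-t})/t$, so that $J_\infty(a)=c$. For $y\ge0$,
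$$e^{-y}\le q(m+y)/q(m)\le(1+e^{-m})e^{-y}.$$
Hence $J_\infty\le J(m,\cdot)\le(1+e^{-m})J_\infty$, and
$$a\le\varphi(m)\le J_\infty^{-1}\big(c/(1+e^{-m})\big).$$
For $m\ge0$, the right side is at most $a+Ce^{-m}\le a+C\ell(m)$, since $J_\infty^{-1}$ is Lipschitz on $[c/2,c]$.

Lemma 2(a) gives $\varphi\le2\psi\le2+2\ell\le4+2m^-$. This also completes the first claim for $m<0$, where $\ell\ge\log2$.

Finally, $J(m,m^-/2)\ge q(m/2)\ge c$ for all sufficiently negative $m$. There $\varphi\ge m^-/2$, and elsewhere $\varphi\ge a$ suffices. ∎

The next lemma concerns the geometric cap, and we state it so that it also applies to networks. Call iteration $k$ a *hit* if $B_k$ contains the first index attaining $m_{\min}(w_k)$. Given the past, this has probability $b/n$.

**Lemma 4 (Geometric cap).** *Fix $\kappa,A>0$, and let $Q_k>0$ be a function of $w_k$. Let*
$$D_k=\max\{0,\log(\kappa/(\bar\eta_kQ_k))\}.$$
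*With probability at least $1-\delta$, both of the following hold.*

(a) *For every $k$ there is $j\le k$, either zero or a hit, with $k-j\le W_{k+1}$.*

(b) *Let $T\ge1$, and suppose non-negative numbers $\sigma_k$ satisfy the following for all $k<T$:*

- *$\sigma_k\le\eta_kQ_k$, and $\sigma_k\ge\eta_kQ_k/b$ if $k$ is a hit;*
- *either $\eta_k=\bar\eta_k$ or $\sigma_k\ge\kappa$;*
- *$Q_{k+1}\ge e^{-A\sigma_k}Q_k$.*

*Then*
$$T\le\Big(\frac A{\log\tau}+\frac{2n}\kappa\Big)\sum_{k<T}\sigma_k+\frac{2n}b\log\frac2\delta+\mathbf 1\{D_0>0\}+\frac{D_0}{\log\tau}.$$

*Proof.* If (a) fails at $k$, the last $\lceil W_{k+1}\rceil$ iterations up to $k$ contain no hit. This has probability at most $\delta/(4(k+1)^2)$, and these probabilities sum to less than $\delta/2$.

Call $k$ *ready* if $D_k=0$. Readiness is determined before $B_k$ is drawn. Among the iterations $k<T$, let $U_T$ count the ready ones and $H_T$ the ready hits. Since
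$$e^{b/(2n)}\big(1-\tfrac bn(1-e^{-1})\big)\le1,$$
the process $\exp(\frac b{2n}U_T-H_T)$ is a non-negative supermartingale starting at 1. By Ville's maximal inequality, with probability at least $1-\delta/2$,
$$U_T\le\frac{2n}b\Big(H_T+\log\frac2\delta\Big)\quad\text{for all }T. \tag{4}$$

The hypotheses of (b) give $\eta_kQ_k\ge\kappa e^{-D_k}$. A ready hit therefore has $\sigma_k\ge\kappa/b$, so $H_T\le\frac b\kappa\sum_{k<T}\sigma_k$. They also give
$$D_{k+1}\le\max\{0,\ D_k+A\sigma_k-\log\tau\}.$$
Thus $D_k-D_{k+1}+A\sigma_k$ is always non-negative, and is at least $\log\tau$ if $k+1$ is not ready. Summing over $k$,
$$T-U_T\le\mathbf 1\{D_0>0\}+\frac{D_0+A\sum_{k<T}\sigma_k}{\log\tau}.$$
Adding (4) proves (b). ∎

## C Proofs without a cap

**Proof of Theorem 1.** The optimality conditions of the projection give $\lambda_i\ge0$ with
$$v=\mu+\sum_i\lambda_iz_i,\qquad\langle z_i,v\rangle\ge0,\qquad\lambda_i\langle z_i,v\rangle=0. \tag{5}$$
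In particular $\langle v,u\rangle>0$, so $v\ne0$.

*The limit.* Let $r_k=w_k-kv$, $\Delta_k=w_{k+1}-w_k$ and $\chi=\varphi-a\ge0$. Abbreviate $m_i=m_i(w_k)$, and write $\mathbb E_k$ for expectation given the past. By (5),
$$\langle r_k,z_i\rangle\le m_i,\qquad \langle r_k,\mu-v\rangle=-\sum_i\lambda_im_i,\qquad \|\Delta_k-v\|^2\le\|\Delta_k\|^2+\|v\|^2.$$
Since $\mathbb E_k\Delta_k=\mu+\frac1n\sum_i\chi(m_i)z_i/\|z_i\|^2$, we obtain
$$\mathbb E_k\|r_{k+1}\|^2-\|r_k\|^2\le\|v\|^2+2\sum_i\lambda_im_i^-+\frac1n\sum_i\frac{2\chi(m_i)m_i+\varphi(m_i)^2}{\|z_i\|^2}. \tag{6}$$

We claim that $2\chi(m)m+\varphi(m)^2\le C\varphi(m)$. For $m\ge0$, Lemma 3 shows that the left side is bounded, and $\varphi\ge a$. For $m<0$, the left side equals
$$\varphi\,(\varphi-2m^-)+2am^-\le4\varphi+2am^-\le C\varphi.$$
Lemma 3 bounds the first two terms of (6) in the same way. The right side of (6) is therefore at most
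$$\frac{C_1}n\sum_i\frac{\varphi(m_i)}{\|z_i\|^2}=C_1\,\mathbb E_ks_k\le\frac{C_1}\gamma\,\mathbb E_k[\alpha_{k+1}-\alpha_k]$$
for a constant $C_1$.

Set $M=C_1/(2\gamma)$ and $X_k=\|r_k-Mu\|^2$. The increments of $\alpha_k$ cancel, leaving
$$\mathbb E_kX_{k+1}\le X_k+2M\langle u,v\rangle.$$
Hence $\mathbb E\|r_T\|^2=O(T)$. Moreover, for $k\ge1$,
$$k^{-3/2}X_k+2M\langle u,v\rangle\sum_{j>k}j^{-3/2}$$
is a non-negative supermartingale, so it is almost surely bounded. This gives $\|r_k\|=O(k^{3/4})$ and $w_k/k\to v$.

*The case $\mu\notin\mathcal K$.* Now $v\ne\mu$, so some $\lambda_i>0$. By (5), $m_{\min}(v)=0$, which proves claim 1.

Let $i_k$ be the sampled index. By the strong law of large numbers and $w_T/T\to v$,
$$\frac1T\sum_{k<T}\chi(m_{i_k}(w_k))\frac{z_{i_k}}{\|z_{i_k}\|^2}\to v-\mu\ne0.$$
Lemma 3 gives $\chi(m_i(w))\le Cnf(w)$. Thus $\liminf_T\frac1T\sum_{k<T}f(w_k)\ge\varepsilon_0$ for a deterministic $\varepsilon_0>0$, which proves claim 2.

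Since $f\le e^{-m_{\min}}$, some example $i$ has margin at most $\log(2/\varepsilon_0)$ infinitely often. It satisfies $\langle z_i,v\rangle=0$, because its margin would otherwise tend to infinity. By (5), $v$ is a combination of all examples with strictly positive coefficients, so $\langle z_i,z_j\rangle<0$ for some $j$.

Each draw of $j$ lowers the margin of $i$ by at least $a|\langle z_i,z_j\rangle|$. Starting from a margin of at most $\log(2/\varepsilon_0)$, a fixed number of consecutive draws of $j$ makes it negative. This has conditional probability bounded away from zero, so by Lévy's zero–one law it happens infinitely often. This proves claim 3. ∎

**Proof of Corollary 1.** Write vectors as elements of $\mathbb R\times\mathbb R\times\mathbb R^{2n}$. With probability $3/4$, draw the *majority* example $(1,0,0)$. Otherwise draw the *minority* example $(-\frac12,\frac12,e_J/\sqrt2)$, with $J$ uniform on $\{1,\dots,2n\}$. The unit vector $(1,3,0)/\sqrt{10}$ has margin $1/\sqrt{10}$ on every example. Let $z_\circ=(-\frac12,\frac12,0)$.

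With probability $1-e^{-\Omega(n)}$, the minority fraction $t$ of the sample lies in $(1/6,1/3)$ and at least six distinct values of $J$ occur. Assume both. Every minority example $z$ then satisfies
$$\langle\mu,z\rangle\le a\big(t-\tfrac{1-t}2\big)<0.$$
Adding a positive multiple of the majority example only lowers this inner product. So in (5), some minority example has $\lambda_i>0$, and hence $\langle z_i,v\rangle=0$.

The last block of $v$ is positive at observed values of $J$ and zero elsewhere. It follows that $\langle z_\circ,v\rangle<0$, and $v$ misclassifies every minority example with an unobserved $J$. Its test error is at least $\frac14\cdot\frac56>\frac15$.

The last block of $u$ is non-negative, since $\gamma u$ lies in the convex hull of the sample. Some observed $J$ has $u_J\le1/\sqrt6$. Hence $\langle z_\circ,u\rangle\ge1/\sqrt{10}-1/\sqrt{12}>0$, and $u$ classifies every minority example correctly. It also classifies the majority example correctly, since that example is in the sample. ∎

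**Proof of Theorem 2.** *Part 1.* Take $n-1$ copies of a unit vector $z$ and one unit vector $z'$ with $\langle z,z'\rangle=-1/2$. Then $\gamma=1/2$. By Lemma 3, a batch without $z'$ lowers the margin of $z'$ by at least $a/2$. When all margins are non-negative, Lemma 2(a) bounds the length of any step by $\psi(0)/(c\gamma)\le3/c$.

Suppose all margins are non-negative from some time on. By the strong law, the average increment of the margin of $z'$ is asymptotically at most
$$-\Big(1-\frac bn\Big)\frac a2+\frac bn\cdot\frac3c<0.$$
This is a contradiction, so the event has probability zero.

*Part 2.* Take $z_1=(\frac12,0)$ and $z_i=(\frac12,\frac12)$ for $i>1$, so that $u=(1,0)$. All margins stay non-negative, and Lemma 2(c) gives $\|w_T\|=O(T)$. The second coordinate never decreases, and every batch without $z_1$ raises it by at least $a$. It therefore grows linearly almost surely.

*Part 3* is proved at the end of Appendix D.1. ∎

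## D Proofs with a geometric cap

Both theorems follow from one proposition. We first derive them from it, and then prove the proposition and an auxiliary lemma.

**Proposition 1.** *With probability at least $1-\delta$, for all $T\ge\frac{4n}b\log\frac2\delta$:*

(i) *$S_T\ge T/(2N)$;*

(ii) *$\eta_k\le2bS_T\,\tau^{W_T}e^{\gamma\alpha_k}$ for every $k<T$;*

(iii) *$\|p_T\|^2\le2S_T\Lambda_T$.*

**Proof of Theorem 3.** By (2), (3) and (iii),
$$m_{\min}(w_T)\ge\gamma^2S_T-\sqrt{2S_T\Lambda_T}\ge\frac{\gamma^2S_T}2-\frac{\Lambda_T}{\gamma^2}.$$
The bound on the loss follows from $f\le e^{-m_{\min}}$ and (i).

The distance between two unit vectors at an acute angle is at most the tangent of that angle. Here the tangent is $\|p_T\|/\alpha_T\le\gamma^{-1}\sqrt{2\Lambda_T/S_T}$, and (i) completes the proof. ∎

For Theorem 4 we use a form of the perceptron cycling theorem (Block and Levin, 1970; see also Amaldi and Hauser, 2005). We need a Lipschitz potential in order to absorb small errors, so we include a proof in Appendix D.2.

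**Lemma 5 (Cycling).** *Let $\|\zeta_1\|,\dots,\|\zeta_n\|\le1$. There is a constant $C_0$, depending only on these vectors, with the following property. For each $\theta>0$ there is a 1-Lipschitz function $V$ with $V(p)\ge\|p\|$ and $V(0)\le C_0\theta$, such that $V(p')\le V(p)$ whenever*
$$p'=p+\sum_{i\in I}a_i\zeta_i,\qquad a_i\ge0,\qquad\langle\zeta_i,p'\rangle\le\theta\ \text{ for all }i\in I.$$

**Proof of Theorem 4.** Since $\delta$ is arbitrary, it suffices to work on the event of Proposition 1. The previous proof shows that $m_{\min}(w_k)\to\infty$. By Lemma 2(c), $s_*=\sup_ks_k$ is finite. Hence $S_T=\Theta(T)$, and (2) gives $\alpha_T,\|w_T\|=\Theta(T)$. Theorem 3 and $f(w_T)\ge\ell(\|w_T\|)$ give $f(w_T)=e^{-\Theta(T)}$.

Fix a large $T$, and let $\zeta_i$ be the component of $z_i$ orthogonal to $u$. Since $m_i(w_k)\ge\gamma\alpha_k+\langle\zeta_i,p_k\rangle$ and $q(m)\le e^{-m}$, part (ii) gives
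$$s_{k,i}\le2S_T\,\tau^{W_T}e^{-\langle\zeta_i,p_k\rangle}\qquad(k<T).$$
Set $\theta_0=\log(2nTS_T\tau^{W_T})$, which is positive and $O(\log T)$. Let $I_k=\{i:\langle\zeta_i,p_k\rangle\le\theta_0\}$. The weights $s_{k,i}$ outside $I_k$ sum to at most $1/T$.

The point $p'=p_k+\sum_{i\in I_k}s_{k,i}\zeta_i$ satisfies $\langle\zeta_i,p'\rangle\le\theta_0+s_*$ for $i\in I_k$. Lemma 5 with $\theta=\theta_0+s_*$ gives
$$V(p_{k+1})\le V(p')+1/T\le V(p_k)+1/T.$$
Thus $\|p_T\|\le C_0\theta+1=O(\log T)$. Dividing by $\alpha_T$ gives the rate for the direction. The margin bound follows because $m_{\min}$ is 1-Lipschitz.

For tightness, take $b=n=2$, $z_1=(\frac12,0)$ and $z_2=(\frac12,\frac12)$. Let $y_k\ge0$ be the second coordinate of $w_k$. Lemma 1(c) gives $s_{k,2}\ge\frac12s_ke^{-y_k/2}$. Since $y_{k+1}=y_k+s_{k,2}/2$,
$$e^{y_{k+1}/2}\ge e^{y_k/2}+s_k/8.$$
Hence $y_T\ge2\log(1+S_T/8)$, while $\|w_T\|\le S_T=\Theta(T)$. ∎

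### D.1 Proof of Proposition 1

Apply Lemma 4 with $Q_k=q(m_{\min}(w_k))$, $\sigma_k=s_k$ and $A=1$. Its first hypothesis holds because $\bar q_k\le Q_k$ always and $\bar q_k\ge Q_k/b$ at a hit. The other two follow from Lemmas 2(b) and 1(c). Also $D_0=0$, since $\bar\eta_0Q_0\ge1/2\ge\kappa$. We obtain $T\le NS_T+\frac{2n}b\log\frac2\delta$, which gives (i).

For (ii), take the iteration $j\le k$ from Lemma 4(a). We have $\bar q_j\ge Q_j/b$; this also holds for $j=0$, where all margins are equal. By (3) and the monotonicity of $\alpha$,
$$\eta_j=\frac{s_j}{\bar q_j}\le bs_j\big(1+e^{m_{\min}(w_j)}\big)\le2bS_Te^{\gamma\alpha_k}.$$
The cap gives $\eta_k\le\tau^{W_T}\eta_j$, proving (ii).

For (iii) we compare the growth of $\|w_k\|^2$ with that of $\alpha_k^2$, as in the perceptron argument of Novikoff (1962). By Lemma 2(a) with $c\ge1/2$, Lemma 1(b), and the concavity of $q\mapsto q(1-\log q)$,
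$$\begin{aligned}
\|w_{k+1}\|^2-\|w_k\|^2&\le\frac{2\eta_k}b\sum_{i\in B_k}\Big[m_i(w_k)\,q(m_i(w_k))+\ell(m_i(w_k))\Big]\\
&\le2s_k\Big(1+\log\frac{\eta_k}{s_k}\Big).
\end{aligned}$$
By (2), $\alpha_{k+1}^2-\alpha_k^2\ge2\gamma s_k\alpha_k$. When we subtract this and use (ii), the terms in $\alpha_k$ cancel:
$$\|p_T\|^2\le2\sum_{k<T}s_k\Big(\log(2eb)+W_T\log\tau+\log\frac{S_T}{s_k}\Big).$$
A distribution on $T$ points has entropy at most $\log T$, so $\sum_{k<T}s_k\log(S_T/s_k)\le S_T\log T$. This proves (iii). ∎

**Proof of Theorem 2, part 3.** Without a cap, Lemma 2(b) gives $S_T\ge\kappa T$. With $b=n$ every iteration is a hit, so the proof of (ii) with $j=k$ gives $\eta_k\le2bS_Te^{\gamma\alpha_k}$. The proof of (iii) then gives $\|p_T\|^2\le2S_T\log(2ebT)$. Hence $\|p_T\|/\alpha_T\to0$. ∎

### D.2 Proof of Lemma 5

Let $\mathcal E$ be the finite family of subspaces spanned by subsets of the $\zeta_i$, including $\{0\}$. Write $P_E$ and $P_E^\perp$ for the orthogonal projections onto $E$ and its complement. Let $\nu>0$ be a lower bound on all nonzero values of $\|P_E^\perp\zeta_i\|$. Define
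$$c_0=0,\qquad c_{r+1}=c_r+\frac{2(\theta+\sqrt{c_r})^2}{\nu^2},\qquad V(p)=\max_{E\in\mathcal E}\sqrt{\|P_E^\perp p\|^2+c_{\dim E}}.$$
The function $V$ is 1-Lipschitz and at least $\|p\|$. Each $c_r$ is a constant multiple of $\theta^2$, so $V(0)\le C_0\theta$.

Let $E$ attain the maximum at $p'$, and let $r=\dim E$. Comparing $E$ with $\{0\}$ gives $\|P_Ep'\|^2\le c_r$. For $i\in I$, therefore,
$$\langle P_E^\perp\zeta_i,p'\rangle=\langle\zeta_i,p'\rangle-\langle\zeta_i,P_Ep'\rangle\le\theta+\sqrt{c_r}.$$
If $\zeta_i\notin E$, comparing $E$ with $E+\operatorname{span}\{\zeta_i\}$ gives
$$|\langle P_E^\perp\zeta_i,p'\rangle|\ge\nu\sqrt{c_{r+1}-c_r}>\theta+\sqrt{c_r},$$
so this inner product is negative. If $\zeta_i\in E$, it is zero. Consequently,
$$\|P_E^\perp p\|^2\ge\|P_E^\perp p'\|^2-2\sum_{i\in I}a_i\langle P_E^\perp\zeta_i,p'\rangle\ge\|P_E^\perp p'\|^2,$$
and $V(p)\ge V(p')$. ∎

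## E Proof for homogeneous networks

**Proof of Theorem 5.** We show that the directions perform an inexact subgradient ascent on $F$ with summable errors. Schechtman and Schreuder (2025) take this view of constant step-size SGD. We then apply the Moreau envelope argument of Davis and Drusvyatskiy (2019).

Constants may depend on the network, the parameters of the method, $\gamma_0$ and $\delta$, but not on $w_0$ or $\bar\eta_0$. We take $R_*$ sufficiently large throughout. Let $k_*$ be the first iteration with $F(w_k)<\gamma_0/2$, and freeze the run there if $k_*<\infty$. All one-step estimates below are for $k<k_*$. Define
$$x_k=\frac{w_k}{\|w_k\|},\quad R_k=\|w_k\|^L,\quad\sigma_k=s_k\|w_k\|^{2L-2},\quad t_k=\frac{\sigma_k}{R_k},\quad\pi_{k,i}=\frac{s_{k,i}}{s_k}.$$
With $G_k=\sum_i\pi_{k,i}\nabla m_i(x_k)$, homogeneity and Euler's identity give
$$w_{k+1}=\|w_k\|\,(x_k+t_kG_k),\qquad\langle G_k,x_k\rangle\ge L\gamma_0/2,\qquad\|G_k\|\le C.$$

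*Step 1: size of the steps.* We have $\|\nabla f_{B_k}(w_k)\|=\bar q_k\|w_k\|^{L-1}\|G_k\|$ and $\bar q_k\le f_{B_k}(w_k)\le2\bar q_k$. The inequality of Lemma 2(a) therefore gives $\sigma_k\le C$, and so $t_k\le C/R_k$. It follows that
$$\tfrac{\gamma_0}2\sigma_k\le R_{k+1}-R_k\le C\sigma_k,\qquad|m_i(w_{k+1})-m_i(w_k)|\le C\sigma_k. \tag{7}$$

There is also a constant $\kappa'>0$ such that either $\eta_k=\bar\eta_k$ or $\sigma_k\ge\kappa'$. For SPS, a step below the cap has $\sigma_k\ge1/(c\|G_k\|^2)$. For SLS, consider a trial step with $\sigma=\eta\bar q_k\|w_k\|^{2L-2}\le1$. Along it, the norm changes by at most a factor of two and each margin by at most $C$. By Lemma 1(c), $\nabla f_{B_k}$ is Lipschitz on that segment with constant
$$C\bar q_k\big(\|w_k\|^{2L-2}+\|w_k\|^{L-2}\big)\le C\bar q_k\|w_k\|^{2L-2}.$$
So (1) holds whenever $\sigma$ is below a positive constant, and the claim follows.

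*Step 2: linear growth.* Apply Lemma 4 with $\kappa'$ in place of $\kappa$ and
$$Q_k=q(m_{\min}(w_k))\,\|w_k\|^{2L-2},$$
and work on its event. Step 1 verifies the hypotheses with a constant $A$. The assumption on $\bar\eta_0$ gives $D_0\le CR_0$. For $k\le k_*$, Lemma 4(b) and (7) give $k\le C(R_0+\sum_{j<k}\sigma_j)\le CR_k$. Thus
$$R_k\ge\max\{R_0,\ k/C\}. \tag{8}$$

*Step 3: summable errors.* Let
$$\Delta_{k,i}=m_i(w_k)-m_{\min}(w_k),\qquad e_k=\frac1{R_k}\sum_i\pi_{k,i}\Delta_{k,i}\le C.$$
By Lemma 4(a), at most $C$ iterations precede the first hit. They contribute at most $C/R_0$ to $\sum_kt_ke_k$.

For any other $k$, the most recent hit $j\le k$ satisfies $k-j\le C\log(k+2)$ and $\eta_jQ_j\le b\sigma_j\le C$. By the cap and (7), the product $\eta Q$ grows by at most a constant factor per iteration. Hence $\eta_kQ_k\le(k+2)^C$. Since all margins are positive,
$$\sigma_k\pi_{k,i}\le\min\big\{C,\ 2(k+2)^Ce^{-\Delta_{k,i}}\big\}.$$
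Use the first bound when $\Delta_{k,i}\le2C\log(k+2)$ and the second otherwise. This gives $\sigma_k\pi_{k,i}\Delta_{k,i}\le C\log(k+2)$, so $t_ke_k\le C\log(k+2)/R_k^2$. By (8),
$$\sum_{k<k_*}(t_ke_k+t_k^2)\le C\,\frac{\log R_0}{R_0}. \tag{9}$$

*Step 4: ascent of the envelope.* Let $h_i(w)=m_i(w)/\|w\|^L$, so that $F=\min_ih_i$. By compactness, $F$ is Lipschitz on the unit sphere, with some constant $L_F$. We can also fix $\beta\ge2L_F^2/\gamma_0$ such that, for all unit vectors $x,y$,
$$h_i(y)\le h_i(x)+\langle\nabla h_i(x),y-x\rangle+\tfrac\beta2\|y-x\|^2.$$
On the sphere, define
$$\widehat F(x)=\max_{\|y\|=1}\Big\{F(y)-\tfrac\beta2\|y-x\|^2\Big\},\qquad\Gamma=\widehat F-F.$$
Then $\Gamma$ is Lipschitz and $0\le\Gamma\le L_F^2/(2\beta)\le\gamma_0/4$.

By Euler's identity, the component of $G_k$ orthogonal to $x_k$ is $g_k=\sum_i\pi_{k,i}\nabla h_i(x_k)$. Hence $\|x_{k+1}-x_k-t_kg_k\|\le Ct_k^2$. If $y$ attains $\widehat F(x_k)$, then
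$$\langle g_k,y-x_k\rangle\ge F(y)-F(x_k)-e_k-\tfrac\beta2\|y-x_k\|^2=\Gamma(x_k)-e_k.$$
Using the same $y$ at $x_{k+1}$ yields
$$\widehat F(x_{k+1})\ge\widehat F(x_k)+\beta t_k\Gamma(x_k)-\beta t_ke_k-Ct_k^2. \tag{10}$$
By (9), for every finite $k\le k_*$,
$$F(x_k)\ge\tfrac34\gamma_0-C\frac{\log R_0}{R_0}\ge\tfrac12\gamma_0.$$
Hence $k_*=\infty$. By (7) and (8), $R_k=\Theta(k)$. So $m_{\min}(w_k)=\Theta(k)$ and $f(w_k)=e^{-\Theta(k)}$.

*Step 5: limit points.* Since $\widehat F$ is bounded, (9) and (10) show that $\widehat F(x_k)$ converges and that $\sum_kt_k\Gamma(x_k)<\infty$. Also $\sum_kt_k=\infty$, because $R_{k+1}\le R_k(1+Ct_k)$ and $R_k\to\infty$. Thus $\liminf_k\Gamma(x_k)=0$.

We have $|\Gamma(x_{k+1})-\Gamma(x_k)|\le Ct_k\to0$. Each sufficiently late passage of $\Gamma(x_k)$ from below $\varepsilon$ to above $2\varepsilon$ therefore adds at least $\varepsilon^2/(2C)$ to the convergent series. There are only finitely many such passages, so $\Gamma(x_k)\to0$ and $F(x_k)$ converges.

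Let $x$ be a limit point. Then $\Gamma(x)=0$, which means that $F(y)\le F(x)+\frac\beta2\|y-x\|^2$ for all unit $y$. Let $I=\{i:h_i(x)=F(x)\}$. The convex hull of the tangent vectors $\{\nabla h_i(x):i\in I\}$ contains zero. Otherwise, some tangent direction would increase $F$ at a linear rate. So there are convex weights $\pi_i$ with
$$\sum_{i\in I}\pi_i\nabla m_i(x)=L\,F(x)\,x.$$
Since $F(x)>0$, the point $w_*=x/F(x)^{1/L}$ is feasible and its active constraints are those in $I$. By homogeneity, $w_*$ is a non-negative combination of the gradients $\nabla m_i(w_*)$ with $i\in I$. These are the KKT conditions. ∎
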